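\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\D}{\mathcal{D}_n}
\newcommand{\Med}{\operatorname{Med}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\ee}{\mathbf{e}}

\begin{document}

\begin{center}
{\large\bf A SHORT PROOF OF THE LIMIT THEOREM FOR A\\[2pt]
SEMIPARAMETRIC SPATIAL AUTOREGRESSION}\\[8pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
Garc\'ia Arancibia, Llop and Lovatto (2026) state asymptotic normality and a law of the iterated logarithm for the estimated linear coefficient of a semiparametric spatial autoregression. We give a short proof of both, based on one moment lemma for linear sums and one for bilinear sums. The two bandwidth conditions in the original statement cannot hold together. We therefore prove the result under weaker conditions that can be met, and we exhibit a nonlinear autoregression meeting them in every dimension.
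\end{quotation}

\section{Introduction}

In a partially linear model, the linear coefficient can be estimated at the parametric rate although the rest of the regression is unknown. One smooths the response and the covariates against the nonparametric argument and regresses one residual on the other \citep{Robinson,Speckman}. With independent observations, conditioning on that argument freezes the smoothing weights and leaves the errors centred. This fails in a spatial autoregression, where the weights are built from the responses themselves.

Several authors have studied such smoothers under dependence. \citet{Gao} treat lattice data with an additive nonparametric part, \citet{APV} treat time series with a functional argument, and \citet{DN} smooth with one kernel for locations and another for regressors. Garc\'ia Arancibia, Llop and Lovatto \citeyearpar{GLL}, hereafter GLL, combine the last two approaches. Their main result, Theorem~1, gives asymptotic normality and a law of the iterated logarithm. Its proof, the only one we know, splits the score into nine terms and bounds eight of them in turn. It imports uniform convergence rates from \citet{DN} and a lemma on weighted sums from \citet{APV}.

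Our proof combines familiar devices. Reducing a semiparametric problem to an $o(N^{-1/4})$ smoothing error and a linearized term is standard \citep{Newey}. Writing a kernel as a Fourier integral goes back to \citet{Parzen} and, for dependent data, \citet{Bierens}. Counting quadruples of sites is a usual way to bound fourth moments of mixing fields \citep{Bolthausen,Doukhan}. A different treatment of the linearized term, through stability of the smoother, is given by \citet{CSA} and \citet{CaoLeung}.

This note makes three points. First, one identity, \eqref{key} below, replaces the nine-term analysis and also gives the limit of the design matrix. Second, no outside result on kernel smoothing is needed: Fourier inversion turns the sums with random weights into bilinear forms with deterministic weights. Third, the hypotheses need repair. The bandwidth conditions of GLL are incompatible, so their theorem as printed is true vacuously. Our proof makes no use of this, and works under a weaker bandwidth condition that can be satisfied. We also make explicit the independence that their variance formula requires.

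Section 2 recalls the model and the estimator. Section 3 states the theorem and compares its hypotheses with the original ones. Section 4 gives two examples, and Section 5 concludes. The Appendix contains the proof.

\section{Model and estimators}

\subsection{Semiparametric spatial autoregressive model}

Each site $i\in\ZZ^d$, $d\ge1$, carries a response $Y_i\in\RR$, covariates $X_i\in\RR^p$, and the vector $T_i\in\RR^k$ of responses at its $k\ge1$ nearest neighbours, with ties broken by a fixed rule. The model is
\begin{equation}\label{model}
Y_i=X_i^T\beta+r(T_i)+\varepsilon_i,\qquad \E[\varepsilon_i\mid X_i,T_i]=0 .
\end{equation}
We observe $Z_i=(Y_i,X_i,T_i)$ on $\D=\{1,\dots,n\}^d$ and write $N=n^d$. Sums and maxima over sites run over $\D$ unless indicated otherwise.

\subsection{Notation and definition of estimators}

Let $M_i=\Med(T_i)$ be the median of the entries of $T_i$. Given kernels $K_1,K_2$ and deterministic bandwidths $h_1,h_2\in(0,1]$ depending on $n$, put
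\[
a(v)=K_1\Big(\frac{|v|}{nh_1}\Big)\II_{\{v\ne0\}},\qquad
\kappa(x)=K_2\Big(\frac{|x|}{h_2}\Big),\qquad
\omega_{ij}=\frac{a(i-j)\kappa(M_i-M_j)}{\sum_l a(i-l)\kappa(M_i-M_l)},
\]
where $|\cdot|$ is the Euclidean norm. For a field $U$, let $\tilde U_i=U_i-\sum_j\omega_{ij}U_j$. The estimator of GLL is
\[
\hat\beta=\Big(\sum_i\tilde X_i\tilde X_i^T\Big)^{-1}\sum_i\tilde X_i\tilde Y_i .
\]
Set $\hat\beta=0$ when this expression is undefined. The proof shows that almost surely this happens for only finitely many $n$. Finally, let $g(t)=\E[X_0\mid T_0=t]$ and $\eta_i=X_i-g(T_i)$.

\section{Assumptions and main results}

We use the mixing coefficient defined in Lemma 1 of GLL:
\[
\alpha(m)=\sup|\PP(A\cap A')-\PP(A)\PP(A')| .
\]
The supremum is over $A\in\sigma(Z_i:i\in S)$, $A'\in\sigma(Z_i:i\in S')$ and all finite $S,S'\subset\ZZ^d$ at distance at least $m$. The letters $c,C$ denote positive constants that do not depend on $n$.

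\subsection{Technical assumptions}

\begin{enumerate}
\item[A1.] The kernels are nonnegative and Lipschitz on $[0,\infty)$, positive at $0$, and zero outside $[0,1]$.
\item[A2.] $T_0$ lies in a compact set $\mathcal C$. With $I=\Med(\mathcal C)$, we have $\PP(|M_0-t|\le s)\ge cs$ for $t\in I$ and $0<s\le1$.
\item[A3.] $\E[\,|Y_0|^4+|X_0|^4\mid T_0]\le C$.
\item[A4.] $|r(t)-r(t')|+|g(t)-g(t')|\le C|\Med(t)-\Med(t')|$ for $t,t'\in\mathcal C$.
\item[A5.] The field $(Z_i)$ is strictly stationary, and $\alpha(m)\le Cm^{-b}$ for some $b>4d$.
\item[A6.] $\eta_0$ is independent of $\varepsilon_0$.
\item[A7.] $\mathbf B=\E[\eta_0\eta_0^T]$ and $\Sig=\sum_{v\in\ZZ^d}\E[\varepsilon_0\varepsilon_v\eta_0\eta_v^T]$ are positive definite.
\end{enumerate}
The series in A7 converges absolutely by fact (F1) of the Appendix. For the bandwidths we require
\begin{equation}\label{band}
Nh_2^4\to0,\qquad N^{\gamma}h_1^dh_2\to\infty
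\quad\text{for some }\ \gamma<\begin{cases}1/2,&d\le2,\\ 1/3,&d\ge3.\end{cases}
\end{equation}

\begin{remark}[Bandwidths]\label{rem:band}
GLL assume moments of some order $\tau>4$, together with
\begin{equation}\label{old}
Nh_2^4\to0,\qquad \frac{\log N}{h_1^dh_2^kN^{1/4-1/\tau}}\to0 .
\end{equation}
The second condition in \eqref{old} implies the second in \eqref{band} with $\gamma=1/4$. However, no bandwidths satisfy both parts of \eqref{old}: the denominator is at most $(Nh_2^4)^{1/4}\to0$, so the quotient tends to infinity. In contrast, \eqref{band} holds in every dimension for $h_2=N^{-0.26}$ and $h_1^d=N^{-0.04}$.
\end{remark}

\begin{remark}[The other hypotheses]\label{rem:hyp}
A1 and A5 weaken Assumptions 1 and 5 of GLL, and A6 is their Assumption 6. A3 follows from their Assumption 3(ii) on dividing by the density of $T_0$, which their Assumption 2 bounds below.

Their Assumption 2 also requires $(T_i,T_j)$ to have a density on $\RR^{2k}$ for $i\ne j$, and this forces $k=1$. Indeed, if $k\ge2$, then $kn^d>(n+2k)^d$ for large $n$, so two sites share a neighbour and $(T_i,T_j)$ lies in a hyperplane. For $k=1$ we have $M_i=T_i$. Then A4 is their Assumption 4, and A2 follows from their density being Lipschitz and bounded below on $\mathcal C$. The lower bound alone suffices if $\mathcal C$ is an interval.

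We assume no joint or conditional densities, so $k\ge2$ is allowed here. In that case A2 and A4 are conditions on the median, which is the only feature of $T_i$ that enters the weights.
\end{remark}

\subsection{Main results}

\begin{theorem}\label{main}
Assume A1--A7 and \eqref{band}, and let $\mathbf A=\mathbf B^{-1}\Sig\mathbf B^{-1}$. Then
\begin{equation}\label{clt}
\sqrt N(\hat\beta-\beta)\xrightarrow{d}\mathcal N(0,\mathbf A),
\end{equation}
and, for $l=1,\dots,p$,
\begin{equation}\label{lil}
\limsup_{n\to\infty}\Big(\frac{N}{2\log\log N}\Big)^{1/2}|\hat\beta_l-\beta_l|=\mathbf A_{ll}^{1/2}\quad\text{a.s.}
\end{equation}
If the fields $(\eta_i)$ and $(\varepsilon_i)$ are independent, then $\Sig$ equals
\begin{equation}\label{C}
\mathbf C=\lim_{n\to\infty}N^{-1}\sum_{i,j}\E[\varepsilon_i\varepsilon_j]\,\E[\eta_i\eta_j^T].
\end{equation}
\end{theorem}

GLL state A7 and their conclusions with $\mathbf C$ in place of $\Sig$. To compute the variance, their proof uses Assumption 6 as independence of the two fields. Under that reading, Remarks \ref{rem:band} and \ref{rem:hyp} show that Theorem \ref{main} contains their Theorem 1. If independence holds only site by site, the correct matrix is $\Sig$, which can differ from $\mathbf C$ (Section \ref{ex2}).

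\section{Examples}

Neither example is needed for the proof. In both, $p=k=1$ and $T_i=Y_{i-\ee}$, where $\ee=(1,0,\dots,0)$.

\subsection{A nonlinear autoregression satisfying the assumptions}

Let $r:\RR\to[0,1]$ be Lipschitz with period $4$, equal to $0$ on one interval and to $1$ on another. Take independent $W_i$, uniform on $[-2,2)$, and let $\nu_i\in[-2,2)$ be congruent to $W_i-r(W_{i-\ee})$ modulo $4$. Set
\[
Y_i=r(W_{i-\ee})+\nu_i,\qquad X_i=\operatorname{sign}\nu_i,\qquad \varepsilon_i=\nu_i-X_i .
\]
Since $Y_i\equiv W_i$ modulo $4$, we have $Y_i=X_i+r(T_i)+\varepsilon_i$. Each $\nu_i$ is uniform and independent of $(W_j)_{j\ne i}$, hence of $T_i$ and of all lexicographically earlier $\nu_j$. Thus $g=0$, and $(X_i)$ and $(\varepsilon_i)$ are independent centred i.i.d.\ fields. The field $(Z_i)$ is bounded and finitely dependent, and the density of $Y_0$ is bounded below on its range $[-2,3)$. So \eqref{model} and A2--A7 hold, with $\beta=\mathbf B=1$ and $\Sig=\mathbf C=1/3$.

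\subsection{The two variance formulas can differ}\label{ex2}

Let $Y_i=\varepsilon_i$ be independent and uniform on $[-1,1]$, and let $X_i=\varepsilon_{i-2\ee}+\varepsilon_{i+2\ee}$. Then \eqref{model} and A2--A7 hold with $\beta=0$ and $r=g=0$, and $\mathbf C=2/9$. But $\eta_i\varepsilon_i=P_{i-2\ee}+P_i$, where the products $P_i=\varepsilon_i\varepsilon_{i+2\ee}$ are uncorrelated with variance $1/9$. Hence $\Sig=4/9$.

\section{Conclusion and Discussion}

Both limit laws follow from one fact: sums of products of fitted residuals agree with sums of products of true residuals up to $o(\sqrt N)$, almost surely. The restriction $\gamma<1/3$ for $d\ge3$ enters in a single Borel--Cantelli step, and we do not claim that it is sharp. We have not treated Theorem 2 of GLL, on the estimation of $r$. It also assumes \eqref{old}, so its bandwidth condition needs repair as well.

\appendix
\section{Proof of Theorem \ref{main}}

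\subsection{Some results for the proof}

Besides textbook tools, we use three general facts about fields satisfying A5. None of them concerns smoothing. Let $\rho(m)$ be the supremum of the correlations between square-integrable functions of $(Z_i)_{i\in S}$ and of $(Z_i)_{i\in S'}$, over finite $S,S'$ at distance at least $m$.

\begin{enumerate}
\item[(F1)] $\rho(m)\le2\pi\alpha(m)$ \citep[Theorem 1 and Remarks 1--3]{Bradley93}.

\item[(F2)] Since $\rho(m)\to0$, Rosenthal's inequality holds (\citealp{PG}; \citealp[Theorem 29.30]{Bradley07}). That is, for $q\ge2$ and centred $\xi_j=f_j(Z_j)\in L^q$,
\[
\E\Big|\sum_j\xi_j\Big|^q\le C_q\Big\{\sum_j\E|\xi_j|^q+\Big(\sum_j\E|\xi_j|^2\Big)^{q/2}\Big\},
\]
where $C_q$ depends only on $q$, $d$ and $\rho(\cdot)$.

\item[(F3)] Let $V_i=f(Z_i)$ be real and centred, with $\E|V_0|^3<\infty$ and $s^2=\sum_{v\in\ZZ^d}\E[V_0V_v]>0$. Then
\[
N^{-1/2}\sum_iV_i\xrightarrow{d}\mathcal N(0,s^2),\qquad
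\limsup_{n\to\infty}\frac{|\sum_iV_i|}{\sqrt{2N\log\log N}}=s\quad\text{a.s.}
\]
Indeed, on a suitable probability space, $\sum_iV_i=sW(N)+o(\sqrt N)$ a.s.\ for a standard Brownian motion $W$. This is Theorem 1 of \citet{BM} restricted to cubes; for $d=1$ see \citet[Theorem 4]{KP}. The Brownian law of the iterated logarithm holds along the times $n^d$, because they contain geometric sequences of arbitrarily large ratio.
\end{enumerate}
Fact (F3) takes the place of the two limit theorems that GLL quote for $\sum_i\eta_i\varepsilon_i$, and we apply it only to that sum. By A5 the field is also ergodic, so averages over $\D$ of an integrable function of $Z_i$ converge a.s.\ to its mean.

Write $h=h_1^dh_2$. Throughout, $n$ is large, so that $N^{-\gamma}\le h\le h_2\le N^{-1/4}$. Put
\[
R_j=1+|Y_j|+|X_j|,\qquad \Omega_n=\{\max_jR_j\le N^{1/4}\},\qquad \|V\|_{q,n}=\|V\II_{\Omega_n}\|_{q}.
\]
Since $\E R_0^4<\infty$, the series $\sum_{j\in\mathbb N^d}\PP(R_j^4>\|j\|_\infty^d)$ converges. By the Borel--Cantelli lemma, almost surely $\Omega_n$ occurs for all large $n$. Consequently,
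\begin{equation}\label{BC}
\sum_n\|V_n\|_{q,n}^q<\infty\ \text{ for some }q\quad\Longrightarrow\quad V_n\to0\ \text{ a.s.}
\end{equation}
In particular, this applies if there is $\delta>0$ such that $\|V_n\|_{q,n}=O(N^{-\delta})$ for all large $q$.

\begin{lemma}\label{linear}
Let $\xi_j$ be a complex function of $Z_j$ with $|\xi_j|\le\psi_jR_j$, where $\psi_j$ is a function of $M_j$. Suppose that $0\le\psi_j\le\sigma N^{-1/4}$ and $\sum_j\E\psi_j^2\le\sigma^2$. Then, for $q\ge2$,
\[
\Big\|\sum_j(\xi_j-\E\xi_j)\Big\|_{q,n}\le C_q\sigma .
\]
In particular, the bound $C_q\sqrt N$ holds whenever $|\xi_j|\le R_j$.
\end{lemma}

\begin{proof}
On $\Omega_n$, each $\xi_j$ equals $\xi_j'=\xi_j\II_{\{R_j\le N^{1/4}\}}$. We have $|\xi_j'|\le\sigma$, and $\sum_j\E|\xi'_j|^2\le C\sigma^2$ by A3. Thus (F2) gives $\|\sum_j(\xi'_j-\E\xi'_j)\|_q\le C_q\sigma$. By A3 and Cauchy--Schwarz, truncation changes the total mean by at most
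\[
N^{-3/4}\sum_j\E[\psi_jR_j^4]\le CN^{-3/4}\sum_j\E\psi_j\le CN^{-1/4}\sigma .
\]
For the last assertion, take $\psi_j=1$ and $\sigma=\sqrt N$.
\end{proof}

\begin{lemma}\label{bilinear}
Let $x_i,y_i$ be centred complex functions of $Z_i$ with $|x_i|,|y_i|\le R_i$, and let $Q=\sum_{i,j}a(i-j)x_iy_j$. Then $\|Q\|_2\le CN$. If $d\le2$, then also $\|Q\|_{q,n}\le C_qN\sqrt{\log N}$ for every $q\ge2$.
\end{lemma}

\begin{proof}
Expand $\E|Q|^2$ over quadruples of sites. For each quadruple, let $m$ be the largest distance from one of its entries to the set of the other three. If $m>0$, let $\mathcal G$ be generated by the observations at those three sites. On functions of the observation at the isolated site, the operator $V\mapsto\E[V\mid\mathcal G]-\E V$ has norm at most $\rho(m)$ in $L^2$ and at most $2$ in $L^\infty$. By Riesz--Thorin, its norm in $L^4$ is at most $\sqrt{2\rho(m)}$. H\"older's inequality and (F1) therefore give
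\[
|\E[x_iy_j\bar x_{i'}\bar y_{j'}]|\le C(1+m)^{-b/2},
\]
and for $m=0$ this follows from H\"older's inequality alone.

If $m\le L$, the four entries form at most two clusters, each of diameter at most $3L$. For $L\ge1$ there are thus at most $CN^2L^{2d}$ such quadruples. Since $a$ is bounded and $b>4d$, summing over the ranges $2^l\le1+m<2^{l+1}$ yields
\[
\E|Q|^2\le CN^2\sum_{l\ge0}2^{l(2d-b/2)}\le CN^2 .
\]

Now let $d\le2$. Write $\iota=\sqrt{-1}$ and $\hat a(\theta)=\sum_{v\in\ZZ^d}a(v)e^{-\iota\theta\cdot v}$. With integrals over $[-\pi,\pi]^d$,
\[
Q=(2\pi)^{-d}\int\hat a(\theta)\Big(\sum_ix_ie^{\iota\theta\cdot i}\Big)\Big(\sum_jy_je^{-\iota\theta\cdot j}\Big)d\theta .
\]
Lemma \ref{linear}, applied to each sum with exponent $2q$, gives $\|Q\|_{q,n}\le C_qN\int|\hat a|$.

Let $\ell=nh_1$ and $a_0(v)=K_1(|v|/\ell)$, so that $\hat a=\hat a_0-K_1(0)$. The function $a_0$ is bounded, is supported on $O(\ell^d)$ sites, and changes by $O(1/\ell)$ between adjacent sites. Parseval's identity for $a_0$ and its first differences gives $\int(1+\ell^2|\theta|^2)|\hat a_0|^2\le C\ell^d$. By Cauchy--Schwarz,
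\[
\Big(\int|\hat a_0|\Big)^2\le C\ell^d\int\frac{d\theta}{1+\ell^2|\theta|^2}\le C\log N .\qedhere
\]
\end{proof}

We apply these bounds to the smoother with its denominator replaced by its mean. For $t\in I$, let
\[
\bar a_i=\sum_ja(i-j),\qquad F(t)=\E\kappa(t-M_0),\qquad
L_{ij}(t)=\frac{a(i-j)}{\bar a_i}\,\frac{\kappa(t-M_j)}{F(t)} .
\]
Both kernels are bounded below near $0$, and $nh_1\to\infty$. Hence $\bar a_i\ge cNh_1^d$ for every $i\in\D$, and $F(t)\ge ch_2$ by A2. It follows that
\begin{equation}\label{L}
\bar a_iF(t)\ge cNh,\qquad 0\le L_{ij}(t)\le\frac{C}{Nh},\qquad \sum_j\E L_{ij}(t)=1 .
\end{equation}

\begin{lemma}\label{smoother}
Let $U_i=U(Z_i)$ and $\zeta_i=\zeta(Z_i)$ be real, with $|U_i|,|\zeta_i|\le CR_i$ and $\E[\zeta_i\mid M_i]=0$. Define $G_i^U(t)=\sum_j\{L_{ij}(t)U_j-\E[L_{ij}(t)U_j]\}$. Then, almost surely,
\[
\text{\rm(i)}\ \ \max_i\sup_{t\in I}|G_i^U(t)|=o(N^{-1/4}),\qquad
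\text{\rm(ii)}\ \ \sum_i\zeta_iG_i^U(M_i)=o(\sqrt N).
\]
\end{lemma}

\begin{proof}
(i) Take $\sigma^2=C/(Nh)$ from \eqref{L}. Then $\sigma=O(N^{-1/4-\delta})$ with $\delta=(1-2\gamma)/4>0$. The variables $\psi_j=L_{ij}(t)$ satisfy $\psi_j\le\sigma^2\le\sigma N^{-1/4}$ and $\sum_j\E\psi_j^2\le\sigma^2$. So Lemma \ref{linear} gives $\|G_i^U(t)\|_{q,n}\le C_q\sigma$ for all $i$ and $t$.

The map $t\mapsto\kappa(t-x)/F(t)$ is Lipschitz on $I$ with constant $Ch_2^{-3}\le CN^{3/2}$. On $\Omega_n$, each $G_i^U$ is therefore Lipschitz with constant $CN^2$. Choose an $N^{-3}$-net of $I$ with $O(N^3)$ points, and sum $q$th moments over this net and over $i$. This gives
\[
\Big\|\max_i\sup_{t\in I}|G_i^U(t)|\Big\|_{q,n}\le C_qN^{4/q}\sigma+CN^{-1}.
\]
Multiply by $N^{1/4}$ and apply \eqref{BC} with $q$ large.

(ii) The function $K_2(|\cdot|)$ is Lipschitz with compact support. Its Fourier transform $w$ thus satisfies $\int(1+u^2)|w(u)|^2du<\infty$ and is integrable. Normalize $w$ so that $\kappa(x)=\int_\RR w(u)e^{\iota ux/h_2}du$. Then
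\[
\sum_i\zeta_iG_i^U(M_i)=\frac1{Nh}\int_\RR w(u)\sum_{i,j}a(i-j)\,x_i(u)\,y_j(u)\,du,
\]
where
\[
x_i(u)=\frac{Nh}{\bar a_iF(M_i)}\,\zeta_ie^{\iota uM_i/h_2},\qquad
y_j(u)=U_je^{-\iota uM_j/h_2}-\E[U_je^{-\iota uM_j/h_2}] .
\]
Both variables are centred, the first because $\E[\zeta_i\mid M_i]=0$. By \eqref{L}, $|x_i(u)|,|y_i(u)|\le CR_i$ uniformly in $u$.

Let $V_n=N^{-1/2}\sum_i\zeta_iG_i^U(M_i)$, and apply Lemma \ref{bilinear} with Minkowski's integral inequality. For $d\le2$ we get $\|V_n\|_{q,n}\le C_qN^{\gamma-1/2}\sqrt{\log N}$ for every $q\ge2$. For $d\ge3$ we get $\E V_n^2\le Cn^{-d(1-2\gamma)}$, which is summable because $\gamma<1/3$. In both cases \eqref{BC} gives $V_n\to0$ a.s.
\end{proof}

\subsection{Proof}

\begin{proof}[Proof of Theorem \ref{main}]
All $o$ and $O$ terms below hold almost surely. Let $U_i$ be a coordinate of $X_i$, or else $Y_i-X_i^T\beta$. By A4,
\[
U_i=\mu(M_i)+\xi_i,
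\]
where $\mu$ is bounded and Lipschitz on $I$, and the residual $\xi_i$ is a coordinate of $\eta_i$, or else $\varepsilon_i$. In either case $\E[\xi_i\mid M_i]=0$ and $|\xi_i|\le CR_i$. We claim that any two such fields $U,U'$, with residuals $\xi,\xi'$, satisfy
\begin{equation}\label{key}
\sum_i\tilde U_i\tilde U_i'=\sum_i\xi_i\xi_i'+o(\sqrt N).
\end{equation}

Write $\tilde U_i=\xi_i-\Delta_i$, where $\Delta_i=\sum_j\omega_{ij}U_j-\mu(M_i)$ is the smoothing error. Abbreviate $G_i^U=G_i^U(M_i)$, and let $G_i^1$ be the same quantity for the constant field $1$. By Lemma \ref{smoother}(i), $\sum_jL_{ij}(M_i)=1+G_i^1$ tends to $1$ uniformly in $i$. So the weights are eventually well defined, with $\omega_{ij}=L_{ij}(M_i)/(1+G_i^1)$. Multiplying $\Delta_i$ by $1+G_i^1$ and rearranging, we obtain
\begin{equation}\label{Delta}
\Delta_i=\lambda(M_i)+G_i^U-\mu(M_i)G_i^1-\Delta_iG_i^1,
\end{equation}
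where
\[
\lambda(t)=\frac{\E[\kappa(t-M_0)\{\mu(M_0)-\mu(t)\}]}{F(t)},\qquad |\lambda(t)|\le Ch_2=o(N^{-1/4}).
\]
Hence $\max_i|\Delta_i|=o(N^{-1/4})$, again by Lemma \ref{smoother}(i).

Multiply \eqref{Delta} by $\xi'_i$ and sum over $i$. Each of the four resulting sums is $o(\sqrt N)$. For the first, Lemma \ref{linear} gives $\|\sum_i\xi'_i\lambda(M_i)\|_{q,n}\le C_qh_2\sqrt N$, and \eqref{BC} applies. The second and third are covered by Lemma \ref{smoother}(ii), with $\zeta_i=\xi'_i$ and $\zeta_i=\xi'_i\mu(M_i)$. The fourth is $o(N^{-1/2})\sum_i|\xi'_i|$, and $\sum_i|\xi'_i|=O(N)$ by the ergodic theorem.

Thus $\sum_i\xi'_i\Delta_i=o(\sqrt N)$, and by symmetry $\sum_i\xi_i\Delta'_i=o(\sqrt N)$. The uniform bound gives $\sum_i\Delta_i\Delta'_i=o(\sqrt N)$. This proves \eqref{key}.

Put $S_n=\sum_i\eta_i\varepsilon_i$. Applying \eqref{key} entry by entry, and the ergodic theorem to $\eta_i\eta_i^T$, we find
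\[
N^{-1}\sum_i\tilde X_i\tilde X_i^T\to\mathbf B,\qquad
\sum_i\tilde X_i(\tilde Y_i-\tilde X_i^T\beta)=S_n+o(\sqrt N).
\]
Therefore
\begin{equation}\label{rep}
\hat\beta-\beta=\{\mathbf B^{-1}+o(1)\}\{N^{-1}S_n+o(N^{-1/2})\}.
\end{equation}

For nonzero $z\in\RR^p$, the variable $z^T\eta_i\varepsilon_i$ is centred and has a finite fourth moment, by A3 and A6. So (F3) applies to $z^TS_n$, with $s^2=z^T\Sig z>0$. Its first part, the Cram\'er--Wold device and \eqref{rep} give \eqref{clt}. Its second part gives $S_n=O(\sqrt{N\log\log N})$, so that \eqref{rep} becomes
\[
\hat\beta-\beta=N^{-1}\mathbf B^{-1}S_n+o\big(\sqrt{N^{-1}\log\log N}\big).
\]
Taking $z^T$ to be the $l$th row of $\mathbf B^{-1}$ in (F3) now gives \eqref{lil}.

Finally, $N^{-1}\E[S_nS_n^T]\to\Sig$, because the series defining $\Sig$ converges absolutely. If the fields $(\eta_i)$ and $(\varepsilon_i)$ are independent, then $\E[S_nS_n^T]$ is the double sum in \eqref{C}, and so $\Sig=\mathbf C$.
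\end{proof}

\begin{remark}
GLL allow one prediction site to be removed from $\D$. The three lemmas and \eqref{key} hold verbatim on the remaining sites, and $S_n$ changes by a single term. The theorem is therefore unaffected.
\end{remark}

\end{document}
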